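# A TWO-EARS CHARACTERIZATION OF SMOOTH PARETO SETS OF STRONGLY CONVEX FUNCTIONS, AND THE SHAPE OF REGIONS OF WEIGHTED ANALYTIC CENTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The region $\mathcal W$ of weighted analytic centers of a system of linear matrix inequalities (LMIs) consists of the minimizers of the positive combinations of finitely many convex potentials. We ask which shapes such a region can have. For smooth, strongly convex potentials on $\mathbb R^n$, the closure of the region is their Pareto set. We prove that a compact smooth submanifold with boundary (without corners), of any positive dimension and any codimension, is such a Pareto set if and only if it carries a field of exit directions for which every closed subset with more than one point has two *ears*. An ear is a point where an enclosing ball touches the subset in a way compatible with the field.

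The same criterion determines, up to arbitrarily small error, the regions of LMI systems in which each constraint may have a slack variable of its own. For an arc, it says that at each point a transversal hyperplane separates the past from the future. For a connected planar domain, it says that every boundary point is visible from infinity. For LMIs without slack variables the criterion is necessary, and we show that it is not sufficient.

*Key words and phrases:* Linear matrix inequalities, Weighted analytic center, Pareto set, Repelling path, Visibility.

*2020 Mathematics Subject Classification.* 90C22, 90C29, 90C25, 52A30.

## 1. INTRODUCTION

Changing the weights in a barrier function moves its minimizer. The set of points that can be reached in this way contains all the weighted central paths built from the constraints. For linear inequalities this set is the whole feasible region. For matrix inequalities it may be much smaller, and its geometry is the subject of this paper.

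Consider $q$ LMI constraints
$$A^{(j)}(x):=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succ0,\qquad j=1,\dots,q, \tag{1.1}$$
with feasible region $\mathcal R$. Every LMI system below satisfies the following assumption.

**Assumption 1.** The set of feasible points is bounded and is not empty.

Each constraint has a potential $\phi^{(j)}=-\log\det A^{(j)}$. For a positive vector $\omega$, the *weighted analytic center* is the minimizer of $\sum_j\omega_j\phi^{(j)}$. These centers form the region $\mathcal W$. Pressman and Jibrin [14] found that $\mathcal W$ need not be convex. Jibrin and Swift [9] gave a planar example, observed that $\mathcal W$ is connected, and studied its boundary by means of theorems of the alternative. Their examples lead to the question of what takes the place of convexity: which sets actually occur?

The question makes sense for any convex potentials. When they are smooth and strongly convex on $\mathbb R^n$, the closure of $\mathcal W$ is their Pareto set. Much is known about this set when the functions are given. Peleg [13] proved contractibility of efficient sets. Hamada et al. [8] showed that the Pareto set is a smooth image of a simplex, and is diffeomorphic to one under a rank condition. Its boundary is described by subproblems in [6] and [11], and explicit descriptions for planar and quadratic problems appear in [16] and [1].

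Less is known in the reverse direction. Gebken and Peitz [5] fit objectives numerically to finite data, without requiring convexity. Bolte and Pauwels [3] construct particular pathological central and regularization paths. We know of no earlier criterion for a given submanifold to be a convex Pareto set.

Our main result, Theorem 4.3, is such a criterion. It applies to every compact smooth submanifold $P\subset\mathbb R^n$ of positive dimension, with boundary but without corners. An *exit field* on $P$ consists of subspaces $N(w)$ complementary to the tangent spaces, together with outward vectors $v(w)$ along the boundary. A point $w$ of a subset $S$ is an *ear* if some ball containing $S$ touches it at $w$, with outer normal orthogonal to $N(w)$ and, at a boundary point, making an acute angle with $v(w)$. We prove that **$P$ is the Pareto set of finitely many smooth strongly convex functions if and only if, for some exit field, every closed subset of $P$ with more than one point has two ears.** The realization is exact. As a corollary, we characterize the smooth arcs that are repelling paths of two such functions.

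Theorem 5.3 returns to LMIs, and allows each constraint to have slack variables that occur in no other constraint. Given a compact set $K$ inside a bounded open set $U$, some region $\mathcal W\subset U$ contains $K$ in its interior if and only if an $n$-dimensional manifold satisfying the criterion lies between $K$ and $U$. No regularity of $K$ or $U$ is needed.

In the plane, for connected sets, the criterion reduces to external visibility. We give two examples that limit these results. Visibility is not sufficient in $\mathbb R^3$, and the slack variables cannot be omitted even in $\mathbb R^2$.

Several ideas come from earlier work. The exit directions are the separating vectors in Theorem 5.4 of [9]. Conditions on the extreme points of all subsets of a finite data set occur in Kalandrakis's test for concave utility [10], and the word "ear" is borrowed from Meisters [12]. Lemma 3.2 follows the pattern of facial reduction [4]. Lemma 2.2 is a convex extension lemma of a known kind (see [2] and [7]); we include a proof of the form that we need.

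## 2. BACKGROUND

Smooth means $C^\infty$. Given functions $f_1,\dots,f_q$, we write $f_\omega=\sum_j\omega_jf_j$. We work in two settings.

A *strongly convex system* is a finite family of smooth functions on $\mathbb R^n$ with $\nabla^2f_j\succeq cI$ for some $c>0$. For nonzero $\omega\ge0$, the function $f_\omega$ has a unique minimizer $x(\omega)$, which is smooth in $\omega$ by the implicit function theorem. Put
$$\mathcal W=\{x(\omega):\omega>0\},\qquad \mathcal P=\{x(\omega):\omega\ge0,\ \omega\ne0\}.$$
Then $\mathcal P=\overline{\mathcal W}$ is compact and connected. It is the Pareto set of the system [8, Proposition 2.5].

An *LMI system with slack variables* is a system (1.1) of the form
$$A^{(j)}(x,y_j)\succ0,\qquad j=1,\dots,q,$$
where $x\in\mathbb R^n$ and $y_j\in\mathbb R^{k_j}$. Assumption 1 is imposed on all the variables together. We allow $k_j=0$, so ordinary systems are included. Let $\mathcal R$ and $\mathcal W$ be the sets of $x$-components of the feasible points and of the weighted analytic centers. For $x\in\mathcal R$, the potentials are
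$$\phi^{(j)}(x)=\min_{y_j}\,\bigl(-\log\det A^{(j)}(x,y_j)\bigr).$$
The full barrier has a positive definite Hessian [9, Lemma 2.3] and compact sublevel sets. Hence each minimum is attained at a unique point, which depends smoothly on $x$. The functions $\phi^{(j)}$ are smooth and convex. Their positive combinations are strictly convex with compact sublevel sets, and the minimizers of these combinations form $\mathcal W$. The minimizer is continuous in the weights, so $\mathcal W$ is connected.

In both settings we have smooth convex functions $f_1,\dots,f_q$, with a strictly convex sum, on an open convex set $\mathcal R$. For any such family, let $\mathcal W$ be the set of points where $\nabla f_\omega=0$ for some $\omega>0$. Define $\mathcal P$ in the same way with nonzero $\omega\ge0$. For $x\in\mathcal R$, put
$$C(x)=\{s\in\mathbb R^n:\nabla f_j(x)\cdot s\ge0\text{ for all }j\}.$$

**Lemma 2.1.** *Let $x\in\mathcal R$.*

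(a) *If $x\notin\mathcal W$, there is $s\in C(x)$ with $\nabla f_j(x)\cdot s>0$ for some $j$. Also, $x\notin\mathcal P$ if and only if there is $s$ with $\nabla f_j(x)\cdot s>0$ for all $j$.*

(b) *If $s\in C(x)$ is nonzero and $t>0$, then $x+ts\notin\mathcal W$. If every $f_j$ is strictly convex, then $x+ts\notin\mathcal P$.*

(c) *The point $x$ is interior to $\mathcal W$ if and only if $C(x)=\{0\}$.*

*Proof.* Part (a) consists of the theorems of Stiemke and Gordan; see [9, (5.4) and (5.5)].

While $x+ts\in\mathcal R$, the numbers $\nabla f_j(x+ts)\cdot s$ are nondecreasing in $t$, and their sum is strictly increasing. For $t>0$ they are therefore nonnegative and not all zero. They are all positive if every $f_j$ is strictly convex. This proves (b).

The condition $C(x)=\{0\}$ is open in $x$, so (c) follows from (a) and (b). □

From now on, a *manifold* is a nonempty compact smooth submanifold $P\subset\mathbb R^n$ with boundary, of dimension $k\ge1$. We write $\partial P$ for its manifold boundary and $T_w$ for its tangent space at $w$. For $w\in\partial P$, let $\nu(w)\in T_w$ be the outer unit normal to $\partial P$. Taylor's formula in finitely many charts gives a constant $\Lambda>0$ such that, for all $y\in P$,
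$$\begin{aligned}\operatorname{dist}(y-w,T_w)&\le\Lambda|y-w|^2&&(w\in P),\\ \nu(w)\cdot(y-w)&\le\Lambda|y-w|^2&&(w\in\partial P).\end{aligned}\tag{2.1}$$

**Lemma 2.2.** *Let $P$ be a manifold, and let $u:\mathbb R^n\to\mathbb R$ and $\xi:P\to\mathbb R^n$ be smooth. Suppose that $\xi(w)-\nabla u(w)\perp T_w$ for all $w\in P$, and that for some $c>0$,*
$$u(y)-u(w)-\xi(w)\cdot(y-w)\ge2c|y-w|^2\qquad(y,w\in P).$$
*Then there is a smooth strongly convex function $f$ on $\mathbb R^n$ with $\nabla f=\xi$ on $P$.*

*Proof.* Take a chart in which $P$ lies in $\{\zeta_1=\dots=\zeta_{n-k}=0\}$. On $P$ we have $\xi-\nabla u=\sum\alpha_i\nabla\zeta_i$, with smooth coefficients $\alpha_i$. Patch the local functions $u+\sum\alpha_i\zeta_i$ by a partition of unity. This gives a smooth $f_0$ with $f_0=u$ and $\nabla f_0=\xi$ on $P$. Patching the functions $|\zeta|^2$ gives a smooth $d\ge0$ that vanishes on $P$, and whose Hessian at $w\in P$ has kernel $T_w$.

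Put $f_1=f_0+Md-c|x|^2$. Then
$$f_1(y)-f_1(w)-\nabla f_1(w)\cdot(y-w)\ge c|y-w|^2\qquad(y,w\in P).\tag{2.2}$$
Letting $y\to w$ shows that $\nabla^2f_1(w)\succeq2cI$ on $T_w$. By compactness, we can fix $M$ so large that $\nabla^2f_1\succ0$ on $P$, and hence on the $2\rho$-neighborhood of $P$ for some $\rho>0$.

If $\Omega$ is a sufficiently small compact neighborhood of $P$, then
$$f_1(y)\ge f_1(x)+\nabla f_1(x)\cdot(y-x)\qquad(x,y\in\Omega).$$
For $|x-y|\le\rho$ this follows from the Hessian, and for $|x-y|\ge\rho$ it follows from (2.2) and continuity. Thus
$$f_2(y)=\max_{x\in\Omega}\,[f_1(x)+\nabla f_1(x)\cdot(y-x)]$$
is convex on $\mathbb R^n$ and equals $f_1$ on $\Omega$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $P$ and supported in the interior of $\Omega$. Let $\tilde f_2$ be the convolution of $f_2$ with a nonnegative mollifier, and put $f_3=\chi f_2+(1-\chi)\tilde f_2$. As the mollifier shrinks, $f_3\to f_1$ in $C^2$ on the support of $\chi$. Elsewhere $f_3$ equals the smooth convex function $\tilde f_2$. So $f_3$ is smooth and convex for a small mollifier, and we take $f=f_3+c|x|^2$. □

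## 3. EXAMPLES AND PROPERTIES OF EXIT FIELDS

An *exit field* on a manifold $P$ is a pair $(N,v)$, where

- $N$ is a smooth field of linear subspaces along $P$, with $N(w)\oplus T_w=\mathbb R^n$;
- $v$ is a smooth vector field along $\partial P$, with $v(w)\in T_w$ and $v(w)\cdot\nu(w)>0$.

Let $S\subset P$ be closed. A point $w\in S$ is an *ear* of $S$ if there is $z\in\mathbb R^n$ such that

1. $w$ is a farthest point of $S$ from $z$;
2. $w-z$ is orthogonal to $N(w)$;
3. $(w-z)\cdot v(w)>0$ if $w\in\partial P$.

The exit field has the *two-ears property* if every closed $S\subset P$ with more than one point has at least two ears. Equivalently, for each such $S$ and each $p\in S$, there is an ear of $S$ different from $p$.

**Example 3.1.** If $P$ has dimension $n$, then $N=\{0\}$. Let $S=\{w,y\}$, with $w\in\partial P$ and $y\ne w$. Then $w$ is an ear unless $v(w)$ is a positive multiple of $y-w$. So the two-ears property for two-point sets says that the half-lines $w+tv(w)$, $t>0$, miss $P$.

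**Example 3.2.** Let $P$ be the graph of any smooth map from a closed ball in $\mathbb R^k$ to $\mathbb R^{n-k}$. Let $N=\{0\}\times\mathbb R^{n-k}$, and let $v$ be the tangent lift of the outer normal of the ball. Write $x'$ for the projection of $x$ to $\mathbb R^k$.

Given $p\in S\ne\{p\}$, choose $w\in S$ to maximize $|w'-p'|$, and put $a=(w'-p',0)$. Since the map is Lipschitz, there is $c>0$ with
$$a\cdot(y-w)\le-\tfrac12|y'-w'|^2\le-c|y-w|^2\qquad(y\in S).$$
Also $a\cdot v(w)>0$ if $w\in\partial P$. So $w\neq p$ is an ear, with $z=w-a/(2c)$, and the two-ears property holds.

We now relate ears to functions. A *margin* on a compact set $X\subset\mathbb R^n$ assigns to each smooth function $u$ on $\mathbb R^n$ a function $m_u:X\to\mathbb R$, bounded below, such that
$$m_{u+\tilde u}\ge m_u+m_{\tilde u},\qquad m_{\theta\circ u}\ge\theta'(u)\,m_u\tag{3.1}$$
for every smooth, convex, nondecreasing $\theta:\mathbb R\to\mathbb R$. We call $u$ *strict at* $w$ if $m_u$ has a positive lower bound on a neighborhood of $w$ in $X$.

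An exit field defines a margin on $P$ as follows. Let $\nabla^Nu(w)$ be the unique vector orthogonal to $N(w)$ such that $\nabla u(w)-\nabla^Nu(w)\perp T_w$. It is smooth in $w$ and linear in $\nabla u(w)$. Put
$$b_u(w)=\inf_{y\in P\setminus\{w\}}\frac{u(y)-u(w)-\nabla^Nu(w)\cdot(y-w)}{|y-w|^2},$$
$$m_u(w)=\begin{cases}b_u(w)&\text{if }w\notin\partial P,\\ \min\{b_u(w),\ \nabla u(w)\cdot v(w)\}&\text{if }w\in\partial P.\end{cases}$$
Both $b$ and $m$ satisfy (3.1), because $\theta(t')-\theta(t)\ge\theta'(t)(t'-t)$. If $\nabla^2u\succeq2\gamma I$ on the convex hull of $P$, where $\gamma\in\mathbb R$, then (2.1) gives
$$b_u(w)\ge\gamma-\Lambda\,|\nabla u(w)-\nabla^Nu(w)|.\tag{3.2}$$
In particular, $m_u$ is bounded below. Note also that $\nabla^Nu\cdot v=\nabla u\cdot v$ on $\partial P$.

**Lemma 3.1.** *Let $S\subset P$ be closed and let $w\in S$.*

(a) *If $w$ maximizes a smooth function $u$ over $S$ and $m_u(w)>0$, then $w$ is an ear of $S$.*

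(b) *If $w$ is an ear of $S$, then it is the unique maximizer over $S$ of a convex quadratic that is strict at $w$.*

*Proof.* (a) Put $a=\nabla^Nu(w)$ and $b=b_u(w)>0$. Then $a\cdot(y-w)+b|y-w|^2\le0$ for $y\in S$. So $z=w-a/(2b)$ satisfies the definition of an ear.

(b) Let $z$ be as in that definition, and put $h(x)=|x-(2z-w)|^2$. Then $h(y)-h(w)\le-|y-w|^2$ on $S$. Since $\nabla h(w)=4(w-z)$ is orthogonal to $N(w)$, we have $\nabla^Nh(w)=\nabla h(w)$. Strictness at $w$ follows from (3.2), condition 3 and continuity. □

The next lemma assembles functions that are strict at a few points into one function that works everywhere.

**Lemma 3.2.** *Let $m$ be a margin on a compact set $X$, and let $p\in\mathbb R^n$. Suppose that for each closed $S\subset X$ with $S\not\subset\{p\}$, there is a smooth convex $h$ such that $\max_Sh>h(p)$ and $h$ is strict at all of its maximizers over $S$. Then for each compact $Y\subset X\setminus\{p\}$ there is a smooth convex $F$ on $\mathbb R^n$ such that*
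$$F=0\text{ near }p,\qquad m_F\ge0\text{ on }X,\qquad \inf_Ym_F>0.$$

*Proof.* Let $\mathcal F$ be the set of smooth convex functions that vanish near $p$ and have nonnegative margin. By (3.1), it contains $0$ and is closed under sums and positive multiples. Let $S$ be the closed set of points of $X$ at which no member of $\mathcal F$ is strict. For each compact $Y\subset X\setminus S$, a finite sum gives $F\in\mathcal F$ with $\inf_Ym_F>0$. It remains to show that $S\subset\{p\}$.

Suppose not, and take $h$ from the hypothesis. The set where $h$ is strict is open in $X$. So there is $\lambda$ with $h(p)<\lambda<\max_Sh$ such that $h$ is strict on $S\cap\{h\ge\lambda\}$. The compact set
$$Y_0=\{w\in X:h(w)\ge\lambda\text{ and }h\text{ is not strict at }w\}$$
is then disjoint from $S$. Choose $F\in\mathcal F$ with $\inf_{Y_0}m_F>0$.

Let $\theta$ be smooth and convex, with $\theta=0$ on $(-\infty,\lambda]$ and $\theta'>0$ on $(\lambda,\infty)$. The margin of $\theta\circ h$ is nonnegative outside $Y_0$ and bounded below on $Y_0$. Hence $\theta\circ h+MF\in\mathcal F$ for large $M$. This function is strict at the maximizers of $h$ over $S$, which contradicts the definition of $S$. □

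## 4. CHARACTERIZING SMOOTH PARETO SETS USING EARS

We prove two propositions, which together give the main theorem.

**Proposition 4.1.** *If a manifold $P$ is the Pareto set of a strongly convex system, then it has an exit field with the two-ears property.*

*Proof.* Let the system be $f_1,\dots,f_q$, with $\nabla^2f_j\succeq cI$, and put $f=\sum f_j$.

*Step 1: transversality.* Suppose that $y_i\in P\setminus\{w\}$ tends to $w$, and that $e_i=(y_i-w)/r_i$ tends to $s$, where $r_i=|y_i-w|$. Each $y_i$ minimizes a convex combination $g_i$ of the $f_j$. Hence
$$\nabla g_i(w)\cdot e_i\le-cr_i,\qquad|\nabla g_i(w)|=O(r_i).$$
So $\nabla g_i(w)\cdot s<0$ for large $i$, and $s\notin C(w)$. It follows that $C(w)\cap T_w=\{0\}$ if $w\notin\partial P$. If $w\in\partial P$, it follows that every nonzero $s\in C(w)\cap T_w$ has $s\cdot\nu(w)>0$.

*Step 2: the field $N$.* Let $N(w)$ be the orthogonal complement of the gradients $\nabla f_j(w)$. This subspace lies in $C(w)$, so $N(w)\cap T_w=\{0\}$ by Step 1. Thus the gradients have rank at least $k=\dim P$.

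If $w=x(\omega)$ with $\omega>0$, then
$$\frac{\partial x}{\partial\omega_j}=-[\nabla^2f_\omega(w)]^{-1}\nabla f_j(w).$$
These vectors are velocities of two-sided curves in $P$. They are therefore tangent to $P$, and tangent to $\partial P$ if $w\in\partial P$. Consequently $\mathcal W\cap\partial P=\emptyset$, and the rank is at most $k$ on $\mathcal W$. Since $\mathcal W$ is dense in $P$, the rank equals $k$ throughout $P$. So $N$ is a smooth field of complements to the tangent spaces.

*Step 3: the field $v$.* Consider the compact set
$$V=\{(w,s):w\in\partial P,\ s\in C(w)\cap T_w,\ |s|=1\}.$$
For $w\in\partial P$, Lemma 2.1(a) gives a vector in $C(w)\setminus N(w)$. Removing its component in $N(w)$ shows that $V$ projects onto $\partial P$. On $V$, both $s\cdot\nu(w)$ and $\nabla f(w)\cdot s$ are positive. So both are at least $2\beta$, for some $\beta\in(0,1/2]$.

Let $\delta>0$. Take a smooth partition of unity $\chi_i$ on $\partial P$, and pairs $(w_i,s_i)\in V$ with $w_i$ in the support of $\chi_i$. Let $v(w)$ be the orthogonal projection of $\sum\chi_i(w)s_i$ to $T_w$. If the supports are small enough, then
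$$|v|\le1,\qquad v\cdot\nu\ge\beta,\qquad\nabla f\cdot v\ge\beta,\qquad\nabla f_j\cdot v\ge-\delta\quad\text{for all }j.\tag{4.1}$$
We shall choose $\delta$ in Step 5. Let $S\subset P$ be closed, with $p\in S\ne\{p\}$. We must find an ear other than $p$.

*Step 4: small sets.* We show that there is $r>0$, independent of $\delta$, $S$ and $p$, such that this ear exists whenever $S$ lies within distance $r$ of $p$.

If $S\cap\partial P\subset\{p\}$, choose any $y\in S\setminus\{p\}$ and put $a=0$. Otherwise choose $y\in(S\cap\partial P)\setminus\{p\}$ and put
$$a=\nu(y)+\frac\beta4\,\frac{y-p}{|y-p|}.$$
Let $u(x)=|x-p|^2+\varepsilon\,a\cdot(x-p)$. On $S$ we have $|\nabla u|\le2r+2\varepsilon$. By (3.2), we can fix $\varepsilon>0$, depending only on $P$ and $N$, so that $b_u>0$ on $S$ whenever $r\le\varepsilon$. By (2.1), $a\cdot(y-p)\ge0$ when $r<\beta/(4\Lambda)$, and then $u(y)>u(p)$.

In the first case, a maximizer of $u$ over $S$ is therefore not on $\partial P$. In the second case, for $w\in S\cap\partial P$,
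$$\nabla u(w)\cdot v(w)\ge\varepsilon\Bigl(\frac{3\beta}4-|\nu(w)-\nu(y)|\Bigr)-2r,$$
which is positive for small $r$ by uniform continuity of $\nu$. In both cases Lemma 3.1(a) gives an ear other than $p$.

*Step 5: the remaining sets.* Fix $\eta>0$ with $\eta(\max_Pf-\min_Pf)<cr^2/2$, and then fix $\delta<\eta\beta$. Suppose that $S$ contains a point $y$ with $|y-p|\ge r$. Let $g$ be a convex combination of the $f_j$ that is minimized at $p$, and put $u=g+\eta f$.

Strong convexity gives $u(y)>u(p)$. Since $\nabla u\perp N$, inequality (3.2) gives $b_u\ge c/2$. By (4.1), $\nabla u\cdot v\ge\eta\beta-\delta>0$. Lemma 3.1(a) again gives an ear other than $p$. □

**Proposition 4.2.** *Let $(N,v)$ be an exit field on $P$ with the two-ears property, and let $p\in P$. There is a strongly convex system whose Pareto set contains a neighborhood of $p$ in $P$, and whose members satisfy*
$$\nabla f\perp N\ \text{ on }P,\qquad\nabla f\cdot v\ge0\ \text{ on }\partial P.\tag{4.2}$$

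*Proof.* Choose coordinates $(\sigma,\zeta)\in\mathbb R^k\times\mathbb R^{n-k}$ vanishing at $p$, such that near $p$
$$P=\{\zeta=0\}\ \text{ if }p\notin\partial P,\qquad P=\{\zeta=0,\ \sigma_k\le0\}\ \text{ if }p\in\partial P.$$
In the second case $\nabla\sigma_k\cdot v>0$ on $\partial P$ near $p$. We may also arrange that $\nabla\sigma_i\cdot v=0$ there for $i<k$. To do so, replace $\sigma_i$ by $\sigma_i-\alpha_i\sigma_k$, where $\alpha_i$ is a smooth extension of $(\nabla\sigma_i\cdot v)/(\nabla\sigma_k\cdot v)$. Using a cutoff, we regard the coordinates as smooth functions on $\mathbb R^n$.

The function $g_0=|\sigma|^2+|\zeta|^2$ has a nondegenerate minimum at $p$, and $\nabla g_0\cdot v=0$ on $\partial P$ near $p$. Let $Q$ be its quadratic Taylor polynomial at $p$, and let $\chi$ be a compactly supported cutoff equal to $1$ near $0$. The Hessian of
$$g=Q+\chi\bigl((x-p)/\rho\bigr)(g_0-Q)$$
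differs from that of $Q$ by $O(\rho)$. So for small $\rho$, the function $g$ is strongly convex on $\mathbb R^n$ and equals $g_0$ near $p$.

Choose an open ball $B$ about $p$ on which all these local statements hold. Since $\nabla g(p)=0$, inequality (3.2) lets us assume also that $\inf_{P\cap B}b_g>0$.

If $S\subset P$ is closed and $S\not\subset\{p\}$, then $S\cup\{p\}$ has an ear other than $p$. By Lemma 3.1(b), the hypothesis of Lemma 3.2 holds with $X=P$. Take the resulting $F$ for $Y=P\setminus B$, and put $u=g+MF$. For large $M$,
$$\inf_{P\setminus B}m_u>0,\qquad\inf_Pb_u>0,\qquad\nabla u\cdot v\ge0\ \text{ on }\partial P\cap B.$$

Let $\psi$ range over the list
$$0,\ \pm\sigma_1,\dots,\pm\sigma_{k-1},\ \sigma_k,$$
with $-\sigma_k$ added if $p\notin\partial P$. Each $\psi$ satisfies $\nabla\psi\cdot v\ge0$ on $\partial P\cap B$. So for small $\varepsilon>0$, the functions $u_\psi=u+\varepsilon\psi$ satisfy $\inf_Pb_{u_\psi}>0$, and $\nabla u_\psi\cdot v\ge0$ on all of $\partial P$. Lemma 2.2 gives smooth strongly convex functions $f_\psi$ with $\nabla f_\psi=\nabla^Nu_\psi$ on $P$. They satisfy (4.2).

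Finally, let $w\in P$ be close to $p$. The function
$$u-2\sum_{i=1}^k\sigma_i(w)\,\sigma_i$$
is a convex combination of the $u_\psi$; in the boundary case this uses $\sigma_k(w)\le0$. Its gradient vanishes at $w$, because $u=g_0$ near $p$. The same combination of the $f_\psi$ therefore has zero gradient at $w$. □

We can now prove the **main theorem**.

**Theorem 4.3.** *Let $P\subset\mathbb R^n$ be a nonempty compact smooth submanifold with boundary, of dimension $1\le k\le n$. Then $P$ is the Pareto set of finitely many smooth strongly convex functions on $\mathbb R^n$ if and only if it has an exit field with the two-ears property.*

*Proof.* Necessity is Proposition 4.1. For sufficiency, cover $P$ by finitely many of the neighborhoods in Proposition 4.2, and take the union of the corresponding systems. Its Pareto set $\mathcal P$ contains $P$. By (4.2), $C(w)$ contains the cone
$$E(w)=\begin{cases}N(w)&\text{if }w\in P\setminus\partial P,\\ N(w)+[0,\infty)\,v(w)&\text{if }w\in\partial P.\end{cases}$$
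By Lemma 2.1(b), the set $w+E(w)$ meets $\mathcal P$ only at $w$.

These sets cover a neighborhood of $P$. Near a point of $P\setminus\partial P$, this follows from the inverse function theorem for the map $(w,s)\mapsto w+s$, with $s\in N(w)$. Near a point of $\partial P$, the same map covers one side of the local hypersurface
$$\{w+s:w\in\partial P,\ s\in N(w)\},$$
namely the side into which $-v$ points. The map $(w,s,t)\mapsto w+s+tv(w)$, with $w\in\partial P$ and $t\ge0$, covers the other side.

Thus $P$ is both open and closed in $\mathcal P$. Since $\mathcal P$ is connected, $\mathcal P=P$. □

The Pareto set of two functions is the closure of the curve $\mu\mapsto\operatorname{argmin}(f_1+\mu f_2)$, $\mu>0$. This curve is a repelling path in the sense of [9], with strongly convex potentials in place of barriers.

**Corollary 4.4.** *Let $\gamma:[0,1]\to\mathbb R^n$ be a smooth embedding. The following are equivalent.*

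(a) *Its image is the Pareto set of a strongly convex system.*

(b) *Its image is the Pareto set of two smooth strongly convex functions.*

(c) *For each $t$ there is a vector $a$ such that $a\cdot\gamma'(t)>0$ and*
$$(\tau-t)\,a\cdot(\gamma(\tau)-\gamma(t))>0\qquad\text{for all }\tau\ne t.$$

*Proof.* Assume (a), and choose two convex combinations of the system that are minimized at the two endpoints. Their Pareto set is a connected subset of the arc containing both endpoints. This proves (b), and the converse is trivial.

Assume (c). The quotient $(\gamma(\tau)-\gamma(t))/(\tau-t)$ extends continuously to $[0,1]^2$. So the condition in (c) is open in $(t,a)$ and convex in $a$, and a partition of unity gives a smooth choice $a(t)$. Put $N(\gamma(t))=a(t)^\perp$ and $v=\nu$.

Let $\gamma(t)$ be the last point of a closed set $S$ with more than one point. There is $c>0$ with $a(t)\cdot(y-\gamma(t))\le-c|y-\gamma(t)|$ on $S$. Hence $\gamma(t)$ is an ear, with $z=\gamma(t)-\lambda a(t)$ for large $\lambda$. Likewise the first point of $S$ is an ear, and Theorem 4.3 gives (a).

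Finally, assume (a), and take an exit field with the two-ears property. An ear of a nondegenerate subarc must be one of its endpoints. Otherwise $w-z$ would be orthogonal to both $T_w$ and $N(w)$, and so would vanish. Hence both endpoints are ears.

For $t>0$, the subarc $\gamma[0,t]$ gives a nonzero $a\perp N(\gamma(t))$ with $a\cdot(\gamma(\tau)-\gamma(t))<0$ for $\tau<t$. By transversality, $a\cdot\gamma'(t)>0$. For $t<1$, the subarc $\gamma[t,1]$ gives a corresponding vector $\tilde a$, with $\tilde a\cdot\gamma'(t)<0$. Since $N(\gamma(t))$ is a hyperplane, $a$ and $-\tilde a$ are positive multiples of each other when both are defined. This proves (c). □

## 5. REGIONS OF WEIGHTED ANALYTIC CENTERS WITH SLACK VARIABLES

To pass between LMIs and manifolds we need two lemmas.

**Lemma 5.1.** *Let $f$ be smooth and convex on $\mathbb R^n$, let $Y$ be a compact subset of the cube $Z=(-d,d)^n$, and let $\varepsilon>0$. There is a diagonal LMI with one slack variable, whose feasible set is bounded and projects onto $Z$, and whose potential $\phi$ satisfies $|\lambda\nabla\phi-\nabla f|<\varepsilon$ on $Y$ for some $\lambda>0$.*

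*Proof.* Let $h=\max(\ell_1,\dots,\ell_m)$, with each $\ell_i$ affine. For $L>\sup_Zh$ and a positive integer $\mu$, put
$$A(x,y)=\mathbf{diag}\bigl[y-\ell_1(x),\dots,y-\ell_m(x),\ (L-y)I_\mu,\ d-x_1,\ d+x_1,\dots,d-x_n,\ d+x_n\bigr].$$
For fixed $x\in Z$, the feasible values of $y$ form the interval $(h(x),L)$. Apart from $-\mu\log(L-y)$, the terms of $-\log\det A$ are independent of $\mu$, and are finite and bounded below on this interval. Therefore
$$\frac L\mu\,\phi(x)+L\log L\longrightarrow-L\log\Bigl(1-\frac{h(x)}L\Bigr)\qquad(\mu\to\infty).$$
The right side tends to $h(x)$ as $L\to\infty$, and $h$ can be chosen uniformly close to $f$ on $Z$.

Pointwise convergence of finite convex functions on an open convex set is locally uniform. If the functions and their limit are differentiable, the gradients also converge locally uniformly [15, Theorems 10.8 and 25.7]. The lemma follows. □

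**Lemma 5.2.** *Let $P$ be an $n$-dimensional manifold with an exit field $v$. Suppose that for each $p\in P$ and each closed $S'\subset\partial P$ with $S'\not\subset\{p\}$, there are a vector $a$ and a point $w\in S'\setminus\{p\}$ such that*

(i) *$w$ maximizes $a\cdot x$ over $S'\cup\{p\}$;*

(ii) *$a\cdot v(y)>0$ for every $y\in S'$ with $a\cdot y=a\cdot w$.*

*Then $v$ has the two-ears property.*

*Proof.* Let $S\subset P$ be closed, with $p\in S\ne\{p\}$, and put $S'=S\cap\partial P$. If $S'\subset\{p\}$, a farthest point of $S$ from $p$ is an ear.

Otherwise take $a$ and $w$ as above, and let $y_\lambda$ be a farthest point of $S$ from $z=p-\lambda a$, where $\lambda>0$. Since
$$|w-z|^2-|p-z|^2=|w-p|^2+2\lambda\,a\cdot(w-p)>0,$$
we have $y_\lambda\ne p$. If $y_\lambda$ is not an ear, then $y_\lambda\in S'$ and $(y_\lambda-p+\lambda a)\cdot v(y_\lambda)\le0$. If this happened for arbitrarily large $\lambda$, a limit point $y\in S'$ would satisfy $a\cdot y\ge a\cdot w$ and $a\cdot v(y)\le0$. This contradicts (i) and (ii). □

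**Theorem 5.3.** *Let $K$ be a nonempty compact subset of a bounded open set $U\subset\mathbb R^n$. The following are equivalent.*

(a) *Some LMI system with slack variables has $K\subset\operatorname{int}\mathcal W$ and $\mathcal W\subset U$.*

(b) *Some strongly convex system has $K\subset\mathcal P\subset U$.*

(c) *Some $n$-dimensional manifold $P$ with $K\subset P\subset U$ has an exit field with the two-ears property.*

*In* (a), *the matrices can be taken diagonal, with one slack variable per constraint.*

*Proof.* Theorem 4.3 shows that (c) implies (b).

Assume (b). Replace each function $f$ of the system by the $2n$ functions $f\pm\varepsilon x_i$. At each point of $K$, the vectors $\pm\varepsilon\mathbf e_i$ are convex combinations of the new gradients. For small $\varepsilon$, Lemma 2.1(a) and compactness now give two properties of the new system:

- $C(x)=\{0\}$ for every $x\in K$;
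- for every $w\in\partial U$, there is $s$ with $\nabla f_j(w)\cdot s>0$ for all $j$.

Both properties survive positive rescaling of the functions, and small uniform changes of their gradients on $\overline U$. Apply Lemma 5.1 to each function, with one cube containing $Y=\overline U$. This gives an LMI system with both properties. By Lemma 2.1, $K\subset\operatorname{int}\mathcal W$ and $\mathcal W\cap\partial U=\emptyset$. Since $\mathcal W$ is connected, (a) follows.

Assume (a). By Lemma 2.1(c), $C(x)=\{0\}$ on $K$. For small $\delta>0$, the same is true for the strictly convex functions
$$f_j=\phi^{(j)}+\delta\sum_i\phi^{(i)}$$
on $\mathcal R$. Their set $\mathcal P$ consists of the original centers for a compact set of positive weights. So it is compact, and $K\subset\mathcal P\subset U$.

Each $x\in\mathcal P$ minimizes a convex combination of the $f_j$, whose sublevel sets are compact and shrink to $x$. Rescaling it and adding a constant gives a function $g$ with $g(x)<0$ and $\{g\le1\}\subset U$. Choose finitely many such functions $g_1,\dots,g_m$ so that the sets $\{g_i<0\}$ cover $\mathcal P$. Take $\kappa>\log m$, and define
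$$\Psi=\sum_{i=1}^me^{-\kappa g_i},\qquad P=\{x\in\mathcal R:\Psi(x)\ge1\}.$$
Then $P\subset\bigcup_i\{g_i\le1\}$, so $P$ is a compact subset of $U$. Also $\Psi>1$ on $\mathcal P$.

Lemma 2.1(a) and a partition of unity give a smooth field $v$ near $\{\Psi=1\}$ with $\nabla f_j\cdot v>0$ for all $j$. Thus $\nabla\Psi\cdot v<0$ there. So $P$ is a manifold with boundary $\{\Psi=1\}$, and $v$ is an exit field.

Given $p\in P$, put $\lambda_i=e^{-\kappa g_i(p)}/\Psi(p)$ and $g=\sum\lambda_ig_i$. For $y\in\partial P$, Jensen's inequality gives
$$1\ge\frac{\Psi(y)}{\Psi(p)}=\sum_i\lambda_ie^{-\kappa(g_i(y)-g_i(p))}\ge e^{-\kappa(g(y)-g(p))}.$$
Hence $g\ge g(p)$ on $\partial P$. If $S'\subset\partial P$ is closed and $S'\not\subset\{p\}$, then $g$ attains its maximum over $S'\cup\{p\}$ at some $w\ne p$. Put $a=\nabla g(w)$. By strict convexity, $w$ is the only maximizer of $a\cdot x$ over this set, and $a\cdot v(w)>0$. Lemma 5.2 gives (c). □

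**Remark 5.4.** We may take $K$ to be the Pareto set of any strongly convex system, including one with corners or pinch points. So every such set is an intersection of $n$-dimensional manifolds satisfying the two-ears criterion. It is also a Hausdorff limit of regions $\mathcal W$ of LMI systems with slack variables.

## 6. VISIBILITY IN THE PLANE

In the plane, the test on all closed subsets can be replaced by a test on half-lines. For polygons, the corresponding property is known as weak external visibility [17]. The reduction rests on the following fact.

**Lemma 6.1.** *Let $Z\subset\mathbb R^2$ be compact and connected, and let $w\in(\operatorname{conv}Z)\setminus Z$. Suppose that $a\ne0$ and $a\cdot x\le a\cdot w$ on $Z$. If a half-line $w+ts$, $t\ge0$, misses $Z$, then $a\cdot s>0$.*

*Proof.* The point $w$ lies strictly between two points of $Z$ on the line $a\cdot x=a\cdot w$. If $a\cdot s=0$, the half-line meets one of them. If $a\cdot s<0$, the whole line $w+\mathbb Rs$ misses $Z$ and separates these two points. Both cases are impossible. □

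**Theorem 6.2.** *A two-dimensional manifold $P\subset\mathbb R^2$ is the Pareto set of a strongly convex system if and only if it is connected and each $w\in\partial P$ is the origin of a half-line that meets $P$ only at $w$.*

*Proof.* Necessity follows from Lemma 2.1(b) and (c). Conversely, the conditions imply that the complement of $P$ has no bounded component. So $\partial P$ is a single closed curve.

Call $s$ *good* at $w\in\partial P$ if $s\cdot\nu(w)>0$ and $w+ts\notin P$ for all $t>0$. Good vectors exist. Indeed, the given half-line has $s\cdot\nu(w)\ge0$, and if equality holds we tilt it slightly toward $\nu(w)$. Near $w$ this moves it away from $P$, and away from $w$ it still misses $P$ by compactness.

By transversality and compactness, goodness is an open condition on $(w,s)$. The good vectors at $w$ also form a convex set. To see this, note that the connected set $P\setminus\{w\}$ misses both sides of the sector spanned by two good vectors. It lies outside that sector near $w$, and hence everywhere. A partition of unity now gives a smooth field $v$ of good vectors. We check the hypothesis of Lemma 5.2 for given $p$ and $S'$.

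Parametrize $\partial P$ periodically by $\gamma$, with $\gamma(0)=p$ if $p\in\partial P$. Let $D(\tau)\subset P$ be the closed disk of a fixed small radius that meets $\partial P$ exactly at $\gamma(\tau)$. If $p\in\partial P$, put
$$Z_t=\bigcup_{|\tau|\le t}D(\tau),\qquad t\ge0.$$
If $p\notin\partial P$, start instead from $Z_0=\{p\}$. Extend this set along an interior path to the center of $D(0)$, inflate a concentric disk until it equals $D(0)$, and then add the disks $D(\tau)$ as before.

In both cases we obtain an increasing, Hausdorff continuous family of compact connected subsets of $P$ containing $p$. Every point of $Z_t\cap\partial P$ lies on a disk $D(\tau)\subset Z_t$.

Let $t$ be the least parameter with $S'\subset\operatorname{conv}Z_t$. It is positive. Choose $t_i\uparrow t$ and $w_i\in S'\setminus\operatorname{conv}Z_{t_i}$, with $w_i\to w$. Then $w$ lies on the boundary of $\operatorname{conv}Z_t$. Moreover $w\ne p$: if $p\in\partial P$, each $Z_\tau$ with $\tau>0$ contains a neighborhood of $p$ in $\partial P$. Let $a$ be an outer normal of $\operatorname{conv}Z_t$ at $w$. Condition (i) of Lemma 5.2 holds.

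For (ii), let $y\in S'$ satisfy $a\cdot y=a\cdot w$. If $y\notin Z_t$, Lemma 6.1 gives $a\cdot v(y)>0$. If $y\in Z_t$, then $a$ supports an inscribed disk at $y$. So $a$ is a positive multiple of $\nu(y)$, and again $a\cdot v(y)>0$. □

**Theorem 6.3.** *Let $K$ be a nonempty compact connected subset of a bounded open set $U\subset\mathbb R^2$. The conditions of Theorem 5.3 hold if and only if every point of $\partial U$ is the origin of a half-line that misses $K$.*

*Proof.* Necessity follows from Lemma 2.1(a) and (b). Conversely, by compactness of $\partial U$, there is $\rho>0$ such that the half-lines can be chosen to miss the connected open set $G=\{x:\operatorname{dist}(x,K)<\rho\}$. Choose a path $\Gamma\subset G$ whose convex hull $D$ contains $K$ in its interior, and fix $o\in K$.

Let $V$ be the compact set of pairs $(w,s)$ of the following two kinds:

- $w\in\partial U\cap D$, and $s$ is the unit direction of a half-line from $w$ that misses $G$;
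- $w\in\partial D$ and $s=w-o$.

On $X=(\partial U\cap D)\cup\partial D$, define the margin
$$m_u(w)=\min\{\nabla u(w)\cdot s:(w,s)\in V\}.$$
Since $V$ is compact, $u$ is strict wherever $m_u>0$. Fix $p\in K$. We verify the hypothesis of Lemma 3.2, with $h(x)=a\cdot x$, for a nonempty closed set $S\subset X$.

If $S$ meets $\partial D$, let $a$ be an outer normal of $D$ at such a point. Since $p$ and $o$ are interior to $D$, Lemma 6.1 with $Z=\Gamma$ shows that $h$ has the required properties.

Otherwise, let $Z_0\subset G$ be a small closed disk about $p$. Obtain $Z_t$ by adding a growing path in $G$ that starts at $p$ and eventually covers $\Gamma$. The least $t$ with $S\subset\operatorname{conv}Z_t$ is positive, and some point of $S$ lies on the boundary of this hull. Let $a$ be an outer normal there. Since $p$ is interior to $Z_t$, Lemma 6.1 again gives the required properties.

Take $F$ from Lemma 3.2 with $Y=X$. For large $M$ and small $\varepsilon$, the four strongly convex functions
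$$|x-p|^2+MF(x)\pm\varepsilon x_i,\qquad i=1,2,$$
have positive margin on $X$. Their Pareto set contains a neighborhood of $p$. Combining finitely many such systems gives $K\subset\mathcal P$ and $\mathcal P\cap X=\emptyset$. Since $\mathcal P$ is connected and $X$ contains the boundary of $U\cap\operatorname{int}D$, we get $\mathcal P\subset U$. □

The first of our two examples shows that Theorem 6.3 fails in $\mathbb R^3$.

**Example 6.1.** From the vertices $w_1,\dots,w_4$ of a tetrahedron, draw pairwise disjoint half-lines $L_i$ through its interior. Let $U$ be a large open ball with these half-lines removed. It is connected, and its complement is a union of half-lines. Choose a compact connected $K\subset U$ that contains, for each $i$, a small sphere about $w_i$ with a small cap around $L_i$ removed.

Suppose that a strongly convex system has $K\subset\mathcal P\subset U$. By Lemma 2.1, there are vectors $s_i$ with $\nabla f_1(w_i)\cdot s_i>0$ whose half-lines from $w_i$ miss $K$. These half-lines pass through the caps. If the caps are small enough, each $s_i$ therefore points into the tetrahedron. But the maximum of $f_1$ over the tetrahedron is attained at a vertex, which is a contradiction.

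The second example shows that slack variables are needed in Theorems 5.3 and 6.3.

**Example 6.2.** Let $L_1$ and $L_2$ be the disjoint half-lines with origins and directions
$$w_1=(2,0),\quad s_1=(-1,-1),\qquad w_2=(0,-1),\quad s_2=(-1,1).$$
Let $U$ be the open disk of large radius $\rho$ about $0$, with $L_1$ and $L_2$ removed. Choose a compact connected $K\subset U$ that contains $0$, and whose convex hull contains the closed disk of radius $\rho/2$. Require also that $K$ contain the circle of radius $1/10$ about each $w_i$, except for an arc of length $1/\rho$ around $L_i$. By Theorem 6.3, this pair is realized with slack variables.

Suppose that a system without slack variables has $K\subset\mathcal W\subset U$. Let $\phi=\sum\omega_j\phi^{(j)}$ be minimized at $0$, and scale it so that $H=\nabla^2\phi(0)$ has trace $1$. Since $\mathcal R$ contains the disk of radius $\rho/2$,
$$(1-4/\rho)A^{(j)}(0)\preceq A^{(j)}(x)\preceq(1+4/\rho)A^{(j)}(0)\qquad(|x|\le2).$$
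The second derivative of $-\log\det A$ in a direction $e$ is $\operatorname{Tr}(A^{-1}BA^{-1}B)$, where $B=\sum e_iA_i$. This expression is monotone in each factor $A^{-1}$. So $\nabla^2\phi(x)=H+O(1/\rho)$ for $|x|\le2$, with an absolute constant, and
$$\nabla\phi(w_i)=Hw_i+O(1/\rho).$$
By Lemma 2.1, $C(w_i)$ contains the direction of a half-line that misses $K$. This direction is within $O(1/\rho)$ of that of $s_i$. Hence $s_i^THw_i\ge-O(1/\rho)$ for $i=1,2$. On the other hand,
$$\tfrac12s_1^THw_1+s_2^THw_2=(-H_{11}-H_{12})+(H_{12}-H_{22})=-1.$$
So for large $\rho$ no such system exists, whatever the number and sizes of its constraints.

## 7. CONCLUSION

The two-ears property characterizes the compact smooth submanifolds with boundary that are Pareto sets of smooth strongly convex functions, in every positive dimension and every codimension. It also determines, up to arbitrarily small error, the regions of weighted analytic centers of LMI systems with slack variables. For arcs it reduces to separation by transversal hyperplanes, and for connected planar domains it reduces to visibility.

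Three questions are left open. Sets with corners are treated here only by approximation, and an exact criterion would have to relate the exit fields of adjacent faces. Our construction gives no bound on the number $q$ of potentials. Finally, Example 6.2 shows that LMIs without slack variables obey further restrictions, which we have not characterized.
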